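# The Price of Replacing Depth by One Matrix Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

The M-layer of Fischbacher et al. substitutes the exponential of one input-dependent matrix for all hidden layers of a neural network. We determine how large this matrix has to be. For ReLU networks with a fixed number $L\ge2$ of hidden layers of width $W$, the answer is $W^{L-1}$, up to logarithmic factors. In particular, two hidden layers fit into a matrix of nearly linear size, and every constant-depth network fits into one of polynomial size. The matching lower bound allows arbitrary real weights, and it holds for every analytic matrix function, so the exponential is optimal among them. We also show that networks of width three with a single input can require a matrix exponentially large in their depth, and that no M-layer of bounded size can imitate a stack of two $2\times2$ M-layers.

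## 1 Introduction

A deep network composes many scalar nonlinearities. Fischbacher et al. [FCP+20] proposed to use a single high-dimensional one. Their M-layer maps the input affinely to a square matrix, exponentiates it, and applies an affine readout. They proved that the model is a universal approximator, and found it competitive with general-purpose networks on several benchmarks.

The proposal rests on the idea that one matrix exponential can do the work of a whole stack of layers at a reasonable cost. Universality does not settle this, and the evidence points both ways. The universality proof uses polynomials, whose degree must be of order $1/\epsilon$ to approximate even one ReLU within $\epsilon$. On the other hand, a $2\times2$ M-layer oscillates arbitrarily fast and has infinite VC dimension, so the usual arguments for the benefit of depth do not apply to it.

We determine the cost. Unfolding a network of depth $L$ and width $W$ into a tree gives about $W^L$ neurons. We show that a matrix of size about $W^{L-1}$ suffices, because the neurons of the last layer can share one copy of the computation below them by operating at different frequencies. We then show that no further saving is possible. There are explicit networks for which a smaller matrix explains at most 2% of the variance, whatever its weights and whatever analytic function is applied to it. In this sense, a matrix exponential saves exactly one layer.

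## 2 Related Work

The M-layer and its universality theorem are due to [FCP+20]. The reverse problem of approximating the matrix exponential by ReLU networks is studied in [PB26]. Other models also apply one nonlinearity to an affine matrix. Linear wave scattering uses the inverse [WM24], while parametric matrix models [CJH+25] and spectral neurons [Sht26] use eigenvalues. To our knowledge, the matrix size that an M-layer needs to imitate a deep network had not been determined, and no superpolynomial lower bound on it was known for unrestricted weights.

The closest upper bound is Telgarsky's [Tel17]. Using Newman's approximation of $|y|$ [New64], he approximates ReLU networks by rational functions of degree $(W\operatorname{polylog}(L/\epsilon))^L$. We start in the same way, with a sinc quadrature [Ste93] in place of Newman's formula. Writing a formula as a linear system is classical [Val79], as is obtaining integrals from block-triangular exponentials [VL78]. Our additional step is the sharing by frequency that lowers the exponent to $L-1$. Its two estimates are versions of what physicists call adiabatic elimination and the rotating-wave approximation.

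Depth separations based on counting oscillations [Tel16, Tel17] fail for M-layers. Yarotsky [Yar23] proves non-universality for several fixed-size families that contain sines with unbounded weights. Quantitative bounds without weight restrictions are known for sums of ridge functions [ES16, VJOB22, ZR27], and our hard functions resemble the piecewise oscillatory functions of [VJOB22]. The targets of these separations are approximated by polynomial-size networks with two hidden layers, so Theorem 1 makes them easy for M-layers.

The closest lower-bound technique is that of Zhu and Ren [ZR27]. They bound a correlation by the trace of a low-rank matrix of derivatives, tensorize over blocks of coordinates, and absorb a small remainder by a binomial expansion. Appendix A.2 has the same outline. Their rank bound uses operators with constant coefficients and relies on the ridge structure. We use operators with polynomial coefficients of high degree, which gives a robust form of the shifted partial derivative method of algebraic complexity [Kay12]. The underlying dimension count is in the style of [Lip88].

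## 3 Architecture

We first define the models. We then explain why the standard lower bounds fail, and describe the two mechanisms behind our results.

### 3.1 M-Layers and Spectral Layers

Inputs lie in $[0,1]^d$, and $\|\cdot\|_2$ is the $L^2$ norm for the uniform measure. An *M-layer of size $n$* is a function
$$
g(x)=V+\operatorname{tr}\big(S\exp M(x)\big),\qquad M(x)=B+\sum_{j=1}^d x_jT_j,
$$
where $V\in\mathbb R$ and $S,B,T_j$ are real $n\times n$ matrices. This is the model of [FCP+20], with its linear input embedding absorbed into the $T_j$.

Our main lower bound covers a larger class. A *spectral layer of size $n$ and degree $k\ge1$* is a function
$$
g(x)=\Pi\big(\phi(M(x))\big).
$$
Here $\Pi$ is a polynomial of degree at most $k$ in the matrix entries, and $\phi$ is holomorphic on an open set containing the eigenvalues of $M(x)$ for all $x$ in the cube. Complex weights are allowed, and $\phi$ may depend on the target.

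This class contains M-layers, matrix inverses, and products of $k$ matrix exponentials of total size $n$. Our lower bounds pass to uniform limits, so for real symmetric $M$ they also cover every continuous $\phi$.

### 3.2 ReLU Networks

Let $\sigma(y)=\max(y,0)$. A ReLU network has *depth $L$* and *width $W$* if it has $L$ hidden layers of at most $W$ neurons, followed by an affine output. It has *norm at most $\Gamma$* if, at each neuron and at the output, the absolute values of the incoming weights and the bias sum to at most $\Gamma$. We always take $\Gamma\ge2$.

### 3.3 Free Oscillations

Let $\tau(t)$ be the distance from $t$ to the nearest integer, and let $\Lambda(t)=1-4\tau(t)$ be the triangle wave. The standard hard function for shallow models is the sawtooth $\Lambda(Nx)$. A network of depth $L$ and width $W$ computes it with $N=\lfloor W/2\rfloor^L$.

A $2\times2$ rotation computes $\frac8{\pi^2}\cos2\pi Nx$. This explains a fraction $96/\pi^4>98\%$ of the variance of the sawtooth, for every $N$. A hard function for M-layers therefore needs more than many oscillations.

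### 3.4 Sharing by Frequency

A damped oscillator computes a reciprocal:
$$
\left[\exp\begin{pmatrix}-t(1-\mathrm iy)&t\\0&0\end{pmatrix}\right]_{12}
=\frac{1-e^{-t(1-\mathrm iy)}}{1-\mathrm iy}.
$$
As $t\to\infty$, the real part tends to
$$
\psi(y)=\frac1{1+y^2},
$$
and a few copies of $\psi$ approximate a ReLU very accurately.

If $y$ is itself the solution of a linear system, we can couple the oscillator to that system. Several oscillators coupled to the same system would disturb one another, so one might expect each to need its own copy. When they are tuned to widely separated frequencies, the disturbance becomes negligible. The exponential reads out all the frequencies at once.

### 3.5 Differential Equations

A spectral layer of size $n$ satisfies many linear differential equations with polynomial coefficients. The degrees of these coefficients grow only linearly in $n$ and do not depend on the weights. On a typical box much smaller than $1/n$, the coefficients are nearly constant, and the layer behaves like a short sum of plane waves.

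Our hard functions repeat a pattern with a very wide spectrum on a grid finer than $1/n$. Appendix A.2 turns this picture into a rank bound.

## 4 Results

We state the simulation theorem, the matching lower bound, and two separations for a single input. All proofs are in the Appendix.

### 4.1 Simulating Deep Networks

**Theorem 1 (Simulation).** *Let $f$ be a ReLU network on $[0,1]^d$ of depth $L\ge2$, width $W$ and norm at most $\Gamma$. For $0<\epsilon\le1$, put $\lambda=\lceil\ln(12\,\Gamma^{2L+1}/\epsilon)\rceil$. There is an M-layer $g$ of size at most*
$$
9\,(16\lambda^2W)^{L-1}
$$
*with $|f-g|\le\epsilon$ on $[0,1]^d$. For fixed $L$, its weights are bounded by a polynomial in $W$, $\Gamma$ and $1/\epsilon$.*

The size does not depend on the input dimension, and at fixed depth it is polylogarithmic in the accuracy. For $L=2$ it is $O(\lambda^2W)$. The construction then has $O(\lambda^4(W^2+dW))$ nonzero weights, which is the parameter count of a dense network up to logarithms.

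The matrix inverse cannot achieve this. With one input, $V+\operatorname{tr}(SM(x)^{-1})$ is a rational function of degree at most $n$. It needs $n\ge\lfloor W/2\rfloor^L$ just to reproduce the signs of the sawtooth.

### 4.2 The Matching Lower Bound

**Theorem 2 (Optimality).** *There are absolute constants $c,C>0$ with the following property. For all $L\ge2$, $d\ge1$ and $W\ge Cd$, there is an explicit ReLU network $f:[0,1]^d\to[-1,1]$ of depth $L$, width $W$ and norm at most $W^3$, with mean $0$ and $\|f\|_2^2=1/3$, such that*
$$
\|f-g\|_2^2\ge0.98\,\|f\|_2^2
$$
*for every spectral layer $g$ whose degree $k$ and size $n$ satisfy*
$$
n\le\frac{c}{dk}\,\min\left\{4^{d/k},\ \Big(\frac W{4d}\Big)^{L-1}\right\}.
$$

Let $n^*(W,L,\epsilon)$ be the least size at which M-layers approximate, within $\epsilon$, every ReLU network of depth $L$, width $W$ and norm at most $W^3$, in any input dimension.

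**Corollary 3.** *Fix $L\ge2$ and $0<\epsilon\le1/2$. As $W\to\infty$,*
$$
\Omega\!\left(\frac{W^{L-1}}{(\log W)^{L}}\right)\le n^*(W,L,\epsilon)\le O\!\left(W^{L-1}(\log W)^{2L-2}\right).
$$
*If $L$ grows with $L=W^{o(1)}$, then $n^*=W^{(L-1)(1+o(1))}$. Both statements hold for uniform error and for $L^2$ error. They remain true if M-layers are replaced by spectral layers of any fixed degree.*

Thus polynomial size suffices precisely when the depth is bounded. At the other extreme, taking $L=d$ and $W=O(d)$ in Theorem 2 gives a network with $O(d^2)$ neurons that needs size $\Omega(4^d/d)$.

### 4.3 A Single Input

For the exponential, the advantage of depth does not require high dimension or large width.

**Theorem 4.** *For every integer $s\ge35$ there is a ReLU network $f:[0,1]\to[-1,1]$ of width $3$ and depth $22s+2$, with $\|f\|_2^2=1/3$, such that every M-layer $g$ of size at most $2^{s-35}$ has $\|f-g\|_2^2\ge0.98\,\|f\|_2^2$.*

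### 4.4 Stacking M-Layers

Depth also matters when the layers are themselves matrix exponentials. The function $\cos(a\cos2\pi Nx)$ is a composition of two M-layers of size $2$.

**Theorem 5.** *For every $n$ and $\delta>0$ there are $a$ and $N$ such that $f(x)=\cos(a\cos2\pi Nx)$ has $\|f\|_2^2\ge1/4$, and every M-layer $g$ of size $n$ has $\|f-g\|_2^2\ge\|f\|_2^2-\delta$.*

## 5 Conclusion

One matrix exponential can replace $L\ge2$ hidden layers of width $W$ at a matrix size of about $W^{L-1}$, and no other analytic matrix function improves this exponent. This supports the proposal of [FCP+20] for networks of small depth and shows where it stops being economical.

Our results concern approximation and say nothing about training. The lower bounds are for squared error, their constants are far from optimized, and the sharp exponent uses about $L\log W$ inputs. We leave open the corresponding bounds for classification error, the exact exponent in a fixed input dimension, and the case $L=1$.

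## A Appendix

For vectors and matrices, $\|\cdot\|$ denotes the Euclidean norm and the associated operator norm.

### A.1 Simulation Theorem

We replace the ReLU by $\psi$, write all but the last hidden layer as a linear system, and evaluate the last hidden layer by one exponential.

**Lemma 6.** *For every integer $\lambda\ge1$, there is an affine combination of at most $4\lambda^2$ functions of the form $\psi(ay+a')$ that is within $3e^{-\lambda}$ of $\sigma(y)$ on $[-1,1]$. All its coefficients are $O(e^\lambda)$.*

*Proof.* For $j\in\mathbb Z$, put $t_j=e^{j/\lambda}$ and
$$
b_j(y)=\frac{2t_j}{\pi\lambda}\big(1-\psi(y/t_j)\big)
=\frac{|y|}{\pi\lambda}\operatorname{sech}\Big(\frac j\lambda-\ln|y|\Big),
$$
where the last expression is read as $0$ at $y=0$. The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\xi/2)$. For $|y|\le1$, Poisson summation therefore gives
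$$
\Big|\sum_{j\in\mathbb Z}b_j(y)-|y|\Big|\le2\sum_{\nu\ge1}\operatorname{sech}(\pi^2\nu\lambda)\le e^{-\lambda}.
$$
Since $0\le b_j(y)\le\frac2{\pi\lambda}e^{-|j|/\lambda}$, the terms with $|j|>\lambda^2$ sum to at most $\frac4\pi e^{-\lambda}$, and we drop them.

Next, $\psi'(1)=-1/2$ and $|\psi''|\le2$. Hence $e^\lambda\big(\psi(1-e^{-\lambda}y)-\frac12\big)$ is within $e^{-\lambda}$ of $y/2$. The identity $\sigma(y)=(y+|y|)/2$ gives the claim with $2\lambda^2+2$ terms. ∎

**Lemma 7.** *Consider a network with activation $\psi$, depth $L\ge2$ and width $J$. Let $y_1,\dots,y_J$ be the pre-activations of its last hidden layer. There are a real affine matrix $A(x)$ of size $s\le2(4J)^{L-1}$, invertible for all real $x$, and constant real vectors $v,u_1,\dots,u_J$ such that $y_j=u_j^\top A(x)^{-1}v$.*

*Proof.* Call an identity $y=u^\top A(x)^{-1}v$, with $A$ real, affine and everywhere invertible, a realization of $y$. An affine function $y$ has a realization of size $2$, as the upper right entry of $\left(\begin{smallmatrix}1&-y\\0&1\end{smallmatrix}\right)^{-1}$.

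Given a realization of $y$ of size $s$, form
$$
\hat A=\begin{pmatrix}A&0&-v&0\\0&A&0&-v\\0&-u^\top&1&0\\u^\top&0&0&1\end{pmatrix}.
$$
The Schur complement of $A\oplus A$ is $\left(\begin{smallmatrix}1&-y\\y&1\end{smallmatrix}\right)$. So $\hat A$ is invertible, and the last diagonal entry of $\hat A^{-1}$ is $\psi(y)$. This is a realization of size $2s+2$.

To realize an affine combination of the neurons of one layer, take the direct sum of their matrices and of the $1\times1$ matrix $1$. The coefficients of the combination enter only the vector $u$. Thus all pre-activations of the next layer share $A$ and $v$. The sizes obey $s_1=2$ and $s_{l+1}\le J(2s_l+2)+1\le4Js_l$. ∎

**Lemma 8 (Sharing by frequency).** *Let $A(x)$ be a real affine matrix of size $s$, invertible on the cube, and let $y_j=u_j^\top A(x)^{-1}v$ for $1\le j\le J$. For every $0<\delta\le1$ there is a real affine matrix $M(x)$ of size $4(s+J)$ such that each $\psi(y_j)$ is uniformly within $\delta$ of a linear functional of $\exp M(x)$.*

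*Proof.* We construct a complex matrix of size $2(s+J)$. Replacing each complex entry by its real $2\times2$ representation commutes with $\exp$ and doubles the size.

Let $H=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, and let $U$ be the $2s\times J$ matrix with columns $(v,u_j/2)$. Then $Y=U^\top H^{-1}U$ is real symmetric, and $Y_{jj}=y_j$. Choose $K\ge1$ that bounds $\|U\|$ and $\|H^{-1}\|$ on the cube, so that $\|Y\|\le K^3$. Set
$$
t=\ln\frac3\delta,\qquad\mu=\frac{3K^6}\delta,\qquad\gamma^2=\frac{6K^4(1+J\mu)}\delta .
$$
With $\mu_j=j\mu$ and $\Omega=\operatorname{diag}(\mu_1,\dots,\mu_J)$, define
$$
Z=I+\mathrm i\begin{pmatrix}\gamma^2H&\gamma U\\\gamma U^\top&\Omega\end{pmatrix},\qquad
E=\begin{pmatrix}0\\I_J\end{pmatrix},\qquad
M=t\begin{pmatrix}-Z&E\\0&-\mathrm i\Omega\end{pmatrix}.
$$
The matrix $M$ is affine in $x$. Fix $j$, and let $e_j$ be the $j$th standard basis vector of $\mathbb C^J$.

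*Damping.* The matrix $Z_j=Z-\mathrm i\mu_jI$ is the identity plus a skew-Hermitian matrix. Hence $\|Z_j^{-1}\|\le1$ and $\|e^{-tZ_j}\|=e^{-t}$. The upper right block of $\exp M$ is
$$
\int_0^te^{-t'Z}\,E\,e^{-\mathrm i(t-t')\Omega}\,dt',
$$
and its $j$th column is $e^{-\mathrm it\mu_j}Z_j^{-1}(I-e^{-tZ_j})Ee_j$. So one entry of $\exp M$, multiplied by the constant $e^{\mathrm it\mu_j}$, is within $\delta/3$ of $(E^\top Z_j^{-1}E)_{jj}$.

*Elimination.* Taking a Schur complement gives $E^\top Z_j^{-1}E=\Sigma^{-1}$, where
$$
\Sigma=I+\mathrm i(\Omega-\mu_jI)+U^\top\big(\mathrm iH+\gamma^{-2}(1-\mathrm i\mu_j)I\big)^{-1}U.
$$
Let $\Sigma_0=I+\mathrm i(\Omega-\mu_jI-Y)$. Since $K(1+J\mu)/\gamma^2\le1/2$, the Neumann series gives
$$
\|\Sigma-\Sigma_0\|\le2K^4(1+J\mu)/\gamma^2=\delta/3.
$$
Both $\Sigma^{-1}$ and $\Sigma_0^{-1}$ have norm at most $1$. Therefore $\|\Sigma^{-1}-\Sigma_0^{-1}\|\le\delta/3$.

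*Separation of frequencies.* Let $\xi=\Sigma_0^{-1}e_j$, so that $\|\xi\|\le1$, and let $\xi'$ be $\xi$ with its $j$th coordinate set to zero. For $l\ne j$, row $l$ of $\Sigma_0\xi=e_j$ reads
$$
\big(1+\mathrm i(\mu_l-\mu_j)\big)\xi_l=\mathrm i(Y\xi)_l .
$$
Hence $\|\xi'\|\le K^3/\mu$. Row $j$ reads $(1-\mathrm iy_j)\xi_j=1+\mathrm i(Y\xi')_j$, and so
$$
\Big|\xi_j-\frac1{1-\mathrm iy_j}\Big|\le\frac{K^6}\mu=\frac\delta3.
$$
The real part of $1/(1-\mathrm iy_j)$ is $\psi(y_j)$. Adding the three errors proves the lemma. ∎

*Proof of Theorem 1.* The pre-activations in layer $l$ of $f$ are bounded by $\Gamma^l$. By homogeneity of $\sigma$, Lemma 6 approximates $\sigma$ on $[-2\Gamma^L,2\Gamma^L]$ with error
$$
\eta=6\Gamma^Le^{-\lambda}\le\frac{\epsilon}{2\Gamma^{L+1}}.
$$
Substitute this approximation for every ReLU. By induction on $l$, the new pre-activations stay in that interval, and the outputs of layer $l$ change by at most $\eta(\Gamma^l-1)$. Indeed, $\Gamma\eta(\Gamma^{l-1}-1)+\eta\le\eta(\Gamma^l-1)$ because $\Gamma\ge2$. The network output changes by at most $\eta\Gamma^{L+1}\le\epsilon/2$.

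The result is a $\psi$-network of depth $L$ and width $J=4\lambda^2W$, with output $a_0+\sum_ja_j\psi(y_j)$. Apply Lemma 7, and then Lemma 8 with $\delta=\epsilon/(2+2\sum_j|a_j|)$. This gives an M-layer within $\epsilon$ of $f$, of size
$$
4(s+J)\le8(4J)^{L-1}+4J\le9(16\lambda^2W)^{L-1}.
$$

For fixed $L$, the weights of the $\psi$-network are polynomial in $\Gamma/\epsilon$. By the block inversion formula, each step of Lemma 7 bounds the norms of the new $A$, $A^{-1}$, $u$, $v$ by a fixed polynomial in the old norms, these weights and $J$. Hence $K$, $\mu$, $\gamma$ and $\sup_x\|M(x)\|$ are polynomially bounded. So are $B=M(0)$, the matrices $T_j=M(e_j)-M(0)$, and the readout. ∎

### A.2 Correlation Theorem

All three lower bounds follow from one inequality.

**Theorem 9.** *Let $h$ be a measurable $1$-periodic function with $|h|=1$ and Fourier coefficients $c_\nu$. Suppose that, for some $\kappa>0$ and an integer $R\ge1$,*
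$$
\sup_\nu|c_\nu|\le\kappa,\qquad\sum_{|\nu|>R}|c_\nu|^2\le\kappa^2 .
$$
*Put $r=2R+1$. Let $g$ be a spectral layer of size $n$ and degree $k$, and let $N\ge32\,r^6dkn$ be a power of two. Then*
$$
\Big|\int_{[0,1]^d}g(x)\prod_{j=1}^dh(Nx_j)\,dx\Big|\le(\tilde n+1)^{k/2}\,(32\kappa)^d\,\|g\|_2 ,
$$
*where $\tilde n=drn$ in general, and $\tilde n=n$ if $\phi=\exp$.*

Throughout this subsection, $m=dkrn$, and $\ell$ is whichever of $m$ and $m+1$ is odd. Define the space of shifted partial derivatives
$$
\mathcal V(g)=\operatorname{span}\{x^\alpha\partial^{\alpha'}g:\ \alpha_j<\ell\text{ and }\alpha'_j<r\text{ for all }j\}.
$$
It has $(r\ell)^d$ generators, but its dimension can be bounded much more strongly.

**Lemma 10.** $\dim\mathcal V(g)\le(\tilde n+1)^k(2\ell)^d$.

*Proof.* The eigenvalues of $M(x)$, for $x$ in the cube, form a compact subset of the domain of $\phi$. Fix a cycle for which Cauchy's formula holds on this set. By Cramer's rule, each entry of $\phi(M(x))$ has the form
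$$
F(x)=\frac1{2\pi\mathrm i}\oint\phi(z)\,\frac{q(x,z)}{p(x,z)}\,dz .
$$
Here $p=\det(zI-M(x))$ has total degree $n$ and is monic of degree $n$ in $z$, and $q$ has total degree less than $n$. In particular, $g$ is smooth near the cube.

If all $\alpha'_j<r$, then $|\alpha'|+1\le dr$. The quotient rule gives $\partial^{\alpha'}(q/p)=q'/p^{dr}$, with $q'$ of total degree less than $drn$. Expanding $q'$ in powers of $z$ yields, with $\tilde n=drn$,
$$
\partial^{\alpha'}F=\sum_{0\le s<\tilde n}a_s(x)\,G_s(x),\qquad
G_s(x)=\oint\frac{\phi(z)\,z^s}{p(x,z)^{dr}}\,dz,\tag{1}
$$
where the $a_s$ are polynomials of degree less than $drn$. The functions $G_s$ depend neither on the entry nor on $\alpha'$.

If $\phi=\exp$, then for every polynomial $X(x,z)$ the expression
$$
\frac{e^z\big[(X+\partial_zX)\,p-(dr-1)\,X\,\partial_zp\big]}{p^{dr}}=\partial_z\Big(\frac{e^zX}{p^{dr-1}}\Big)
$$
integrates to zero over the cycle. For $X=x^\alpha z^s$, the bracket is $x^\alpha z^{s+n}$ plus terms of lower degree in $z$ and no higher total degree. Subtracting multiples of such brackets reduces $q'$ to degree less than $n$ in $z$, without raising its total degree. So (1) holds with $\tilde n=n$.

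By the product rule, $\partial^{\alpha'}g$ is a combination of products of at most $k$ of the $G_s$, with polynomial coefficients of degree at most $m$. There are at most $(\tilde n+1)^k$ such products. After multiplication by $x^\alpha$, each coefficient has degree less than $\ell+m\le2\ell$ in each variable. ∎

We now convert dimension into correlation. A *test system* is a finite family of pairs $(D_a,\chi_a)$, where $\chi_a\in C_c^\infty(0,1)$ and
$$
D_a=w_a(x)\,Q_a(d/dx)
$$
for polynomials with $\deg w_a<\ell$ and $\deg Q_a<r$. If every $Q_a$ equals $1$, we also allow bounded measurable $\chi_a$. The system *represents* the function $\sum_aD_a\chi_a$. It has *bound $\beta$* if
$$
\sum_{a,a'}\Big|\int_0^1v\,D_a\chi_{a'}\Big|^2\le\beta^2\|v\|_2^2\qquad\text{for all }v\in L^2[0,1].
$$

**Lemma 11.** *If each of $u_1,\dots,u_d$ is represented by a test system with bound $\beta$, then*
$$
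\Big|\int g(x)\prod_ju_j(x_j)\,dx\Big|\le\sqrt{\dim\mathcal V(g)}\;\beta^d\,\|g\|_2 .
$$

*Proof.* Using the $j$th system in the $j$th coordinate, form the square matrix
$$
\Phi_{\mathbf a,\mathbf a'}=\int g(x)\prod_j\big(D_{a_j}\chi_{a'_j}\big)(x_j)\,dx .
$$
Its trace is the integral to be bounded.

Integration by parts and the product rule give $\Phi_{\mathbf a,\mathbf a'}=\int g_{\mathbf a}\prod_j\chi_{a'_j}$, where $g_{\mathbf a}\in\mathcal V(g)$ does not depend on $\mathbf a'$. Hence $\operatorname{rank}\Phi\le\dim\mathcal V(g)$.

The map $g\mapsto\Phi$ is a tensor product of $d$ operators between Hilbert spaces, each of norm at most $\beta$. So the Frobenius norm satisfies $\|\Phi\|_F\le\beta^d\|g\|_2$. Finally, $|\operatorname{tr}\Phi|\le\sqrt{\operatorname{rank}\Phi}\,\|\Phi\|_F$. ∎

The next lemma supplies the factor $\ell^{-1/2}$ per coordinate that cancels the factor $\ell^d$ in Lemma 10.

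**Lemma 12.** *Under the hypotheses of Theorem 9, $h(Nx)$ is a sum of two functions, each represented by a test system with bound $\kappa\sqrt{125/\ell}$.*

*Proof.* Parseval's identity gives $1\le(r+1)\kappa^2$, so $\kappa^2\ge1/(2r)$. Let $N_0$ be the power of two in $[8r^4,16r^4)$. Since $N\ge32r^5m$, the quotient $P=N/N_0$ is an integer, and $P\ge2rm\ge r\ell$. We divide $[0,1]$ into $P$ cells, each containing $N_0$ periods of $h(Nx)$.

*Step 1: a localized polynomial.* For odd $q$, define the polynomial $\omega_q$ of degree $q-1$ by
$$
\omega_q(\sin\vartheta)=\frac{\sin q\vartheta}{q\sin\vartheta}=\frac1q\sum_{|j|<q/2}\cos2j\vartheta .
$$
On $[-1,1]$ it satisfies
$$
|\omega_q(t)|\le\min\Big(1,\frac1{q|t|}\Big),\qquad\omega_q(t)\ge1-q^2t^2,\qquad|\omega_q^{(s)}(t)|\le q^{2s}.\tag{2}
$$
The second bound uses $1-\cos2j\vartheta\le2j^2\vartheta^2$ and $|\vartheta|\le\pi|t|/2$. The third follows from Markov's inequality, which states that $\max|p'|\le(\deg p)^2\max|p|$ on $[-1,1]$ for every polynomial $p$.

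If points $t_j\in[-1,1]$ are equally spaced with step $\eta\le1/q$, comparing the first bound with its integral gives
$$
\sum_j\omega_q(t_j)^2\le1+\frac4{q\eta}\le\frac5{q\eta}.\tag{3}
$$

*Step 2: a cutoff.* Take a smooth unimodal probability density that has compact support in $(-\frac1{8r^2},\frac1{8r^2})$ and is bounded by $8r^2$. Its derivative has $L^1$ norm at most $16r^2$. Convolve the indicator of $[\frac1{8r},1-\frac1{8r}]$ with $r$ copies of this density. The result $\rho\in C_c^\infty(0,1)$ takes values in $[0,1]$ and satisfies
$$
\|1-\rho\|_2^2\le\frac1{2r}\le\kappa^2,\qquad|\rho^{(s)}|\le(16r^2)^s\quad\text{for }s\le r .
$$

*Step 3: one cell.* For $|\nu|,|\nu'|\le R$ and $t\in[0,1]$, put
$$
\chi_\nu(t)=c_\nu\,\rho(t)\,e^{2\pi\mathrm i\nu N_0t},\qquad
Q_\nu(\xi)=\omega_r\Big(\frac{\xi-\nu}r\Big),\qquad
\gamma_{\nu\nu'}=Q_\nu\Big(\frac1{2\pi\mathrm iN_0}\frac d{dt}\Big)\chi_{\nu'} .
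$$
The product rule gives
$$
\gamma_{\nu\nu'}=c_{\nu'}e^{2\pi\mathrm i\nu'N_0t}\sum_{s=0}^{r-1}\frac{Q_\nu^{(s)}(\nu')}{s!}\,\frac{\rho^{(s)}(t)}{(2\pi\mathrm iN_0)^s}
=Q_\nu(\nu')\,\chi_{\nu'}+e_{\nu\nu'},
$$
where $e_{\nu\nu'}$ collects the terms with $s\ge1$. By (2), $|Q_\nu^{(s)}(\nu')|\le r^s$. Since $16r^3/(2\pi N_0)\le1/(\pi r)$, we get
$$
|e_{\nu\nu'}|\le\kappa\big(e^{1/(\pi r)}-1\big)\le\kappa/r .
$$
By (3), $\sum_\nu Q_\nu(\nu')^2\le5$. Bessel's inequality, applied to $v\rho$, gives $\sum_{\nu'}|\int v\chi_{\nu'}|^2\le\kappa^2\|v\|_2^2$. There are $r^2$ error terms, so the triangle inequality yields
$$
\Big(\sum_{\nu,\nu'}\Big|\int_0^1v\,\gamma_{\nu\nu'}\Big|^2\Big)^{1/2}\le(\sqrt5+1)\,\kappa\|v\|_2\le5\kappa\|v\|_2 .\tag{4}
$$

*Step 4: all cells.* For $0\le j<P$, let $I_j=[j/P,(j+1)/P)$ and $w_j(x)=\omega_\ell\big(x-(j+\frac12)/P\big)$. By (2) and (3),
$$
\sum_jw_j^2\le\frac{5P}\ell\ \text{ on }[0,1],\qquad
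0\le1-w_j\le\frac1{4r^2}\le\min\Big(\kappa,\frac1{36}\Big)\ \text{ on }I_j .
$$
The first test system is indexed by the pairs $(j,\nu)$:
$$
D_{j\nu}=w_j(x)\,Q_\nu\Big(\frac1{2\pi\mathrm iN}\frac d{dx}\Big),\qquad\chi_{j\nu}(x)=\chi_\nu(Px-j),
$$
with $\chi_\nu$ extended by zero. Then $D_{j\nu}\chi_{j'\nu'}=w_j(x)\,\gamma_{\nu\nu'}(Px-j')$, which is supported in $I_{j'}$. Rescale (4) to $I_{j'}$, apply it to $vw_j$, and sum over $j$ and $j'$. This gives
$$
\sum_{j,\nu,j',\nu'}\Big|\int v\,D_{j\nu}\chi_{j'\nu'}\Big|^2
\le\frac{25\kappa^2}P\sum_{j,j'}\int_{I_{j'}}|v|^2w_j^2
\le\frac{125\kappa^2}\ell\,\|v\|_2^2 .\tag{5}
$$

*Step 5: the remainder.* Let $u$ be $h(Nx)$ minus the function represented by the first system. Let $h_R$ be the Fourier series of $h$ truncated to $|\nu|\le R$. On $I_j$ use the variable $t=Px-j$, and evaluate $h$ and $h_R$ at $N_0t$. Since $Q_\nu(\nu)=1$,
$$
u=(1-w_j)\,h+w_j(1-\rho)\,h+w_j\rho\,(h-h_R)-w_j\sum_\nu e_{\nu\nu}.
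$$
Each of the four terms has $L^2(dt)$ norm at most $\kappa$. Hence $u/w_j$ is bounded on $I_j$ and has $L^2(dt)$ norm at most $5\kappa$.

The second test system consists of the pairs $(w_j,\ \mathbf 1_{I_j}u/w_j)$. It represents $u$. By the Cauchy–Schwarz inequality, the analogue of (4) holds on each cell. The computation (5) then gives the same bound. ∎

*Proof of Theorem 9.* Split each factor $h(Nx_j)$ by Lemma 12, and expand the product into $2^d$ terms. By Lemmas 10 and 11, the absolute value of the integral is at most
$$
2^d\,(\tilde n+1)^{k/2}(2\ell)^{d/2}\Big(\frac{125\kappa^2}\ell\Big)^{d/2}\|g\|_2
=(\tilde n+1)^{k/2}\big(\sqrt{1000}\,\kappa\big)^d\|g\|_2 .
$$
Since $\sqrt{1000}<32$, the theorem follows. ∎

### A.3 Optimality of the Construction

For an integer $b\ge1$, let $\theta_b$ be the even $1$-periodic function with $\theta_b(j/2b)=j^2$ for $|j|\le b$ that is linear between these points. Our hard functions are
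$$
f(x)=\Lambda(\Theta(x)),\qquad\Theta(x)=\sum_{j=1}^d\theta_b(Nx_j),\tag{6}
$$
where $N$ is a positive integer.

**Lemma 13.**

1. *The functions $h=e^{\pm2\pi\mathrm i\theta_b}$ satisfy the hypotheses of Theorem 9 with $\kappa=2/\sqrt b$ and $R=2b^3$.*
2. *The function (6) has mean $0$ and $\|f\|_2^2=1/3$.*
3. *If $|\int g\,e^{\pm2\pi\mathrm i\Theta}|\le\|g\|_2/2000$ for both signs, then $\|f-g\|_2^2\ge0.98\,\|f\|_2^2$.*

*Proof.* 1. By conjugation it suffices to treat the plus sign. One period of $\theta_b$ has $2b$ linear pieces of length $1/(2b)$. Their slopes are $2b(2j-1)$ for $-b<j\le b$, so they are $4b$ apart. A piece of slope $a$ contributes at most $\min\big(\frac1{2b},\frac1{\pi|a-\nu|}\big)$ to $|c_\nu|$. Using the first bound for the nearest slope on each side of $\nu$, we get
$$
|c_\nu|\le\frac1b+2\sum_{j=1}^{2b}\frac1{4\pi bj}\le\frac{2+\ln b}b\le\frac2{\sqrt b}.
$$
Also $\sum_\nu\nu^2|c_\nu|^2=\int_0^1(\theta_b')^2\le16b^4$. The tail beyond $R$ is therefore at most $4/b^2\le\kappa^2$.

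2. On each piece, $\theta_b$ runs linearly between two distinct integers. So $\theta_b(Nx_1)$ is uniform modulo $1$, and by independence so is $\Theta$. The triangle wave has mean $0$ and mean square $1/3$.

3. The function $f_1=\sqrt2\cos2\pi\Theta$ has norm $1$, and $\int ff_1=4\sqrt2/\pi^2>0.573$. We may assume $\|f-g\|_2\le\|f\|_2$. Then $\|g\|_2\le2/\sqrt3$, so $|\int gf_1|<0.001$. Hence $\|f-g\|_2\ge0.572$, and $0.572^2>0.98/3$. ∎

The networks below use the folding construction of [MPCB14, Tel16]. It rests on the identity $F(a\,\tau(t))=F(at)$, which holds for every even $1$-periodic $F$ and every integer $a$. We also use that a continuous piecewise linear function with $p$ pieces on a compact interval is an affine combination of $p$ functions $\sigma(t-t_j)$, whose coefficients are at most twice its largest absolute slope.

*Proof of Theorem 2.* Take $b=2^{14}$ and $C=2b^2$. In Lemma 13 we then have $32\kappa=1/2$, and $r=4b^3+1$ is an absolute constant. Let $w$ be the largest power of two with $2wd\le W$. Then $w>W/(4d)$, and $b$ divides $w$. The network is built as follows.

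- Each of the first $L-2$ hidden layers applies $t\mapsto\tau(wt)$ to every coordinate, using $2w$ neurons per coordinate.
- Layer $L-1$ applies $t\mapsto\theta_b(wt/b)$ to every coordinate, again using $2w$ neurons per coordinate.
- Layer $L$ applies $\Lambda$ to the sum of the results. The sum lies in $[0,db^2]$, so this takes $2db^2\le W$ neurons.

This network computes (6) with $N=w^{L-1}/b$, a power of two. Its norm is at most $4bW^2+W\le W^3$.

Choose $c$ so that $32r^6bc\le1$ and $2rc\le2000^{-2}$. If $n$ satisfies the bound in the theorem, then
$$
32\,r^6dkn\le\frac1b\Big(\frac W{4d}\Big)^{L-1}\le N
$$
and
$$
(drn+1)^{k/2}\,2^{-d}\le\big(2rc\,4^{d/k}\big)^{k/2}\,2^{-d}\le\frac1{2000}.
$$
Theorem 9 and Lemma 13 complete the proof. ∎

*Proof of Corollary 3.* For the upper bounds, apply Theorem 1 with $\Gamma=W^3$, so that $\lambda=O(L\log W)$. For the lower bounds, apply Theorem 2 with $d=\lceil kL\log_4W\rceil$, where $k=1$ for M-layers. Then $4^{d/k}\ge W^L$, and $W\ge Cd$ for large $W$ because $d=W^{o(1)}$. Every size up to $\frac c{dk}(W/4d)^{L-1}$ therefore leaves an $L^2$ error of at least $\sqrt{0.98/3}>1/2$. ∎

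*Proof of Theorem 4.* Take (6) with $d=1$, $b=2^s$ and $N=b^{19}$. If $n\le2^{-35}b$, then $32r^6n\le N$ because $r\le5b^3$. Moreover, $32\kappa\sqrt{n+1}\le64\sqrt{2n/b}\le2^{-11}$. Theorem 9 with $\tilde n=n$, together with Lemma 13, gives the lower bound.

It remains to build the network. On $[0,1]$, the tent map $\Delta(y)=2\sigma(y)-4\sigma(y-\frac12)$ has iterates $\Delta^j(y)=2\tau(2^{j-1}y)$. The first $19s+1$ layers compute $y=2\tau(Nx)$.

By Yarotsky's identity [Yar17], the function
$$
q(y)=y-\sum_{j=1}^s4^{-j}\Delta^j(y)
$$
is the piecewise linear interpolant of $y^2$ at the multiples of $2^{-s}$. Hence $\theta_b(Nx)=b^2q(y)$. The partial sums are nonnegative, so one extra neuron carries them, and $q$ takes $s$ layers of width $3$. Finally, $f=1-2\Delta^{2s+1}(q(y))$ takes $2s+1$ more layers. ∎

*Proof of Theorem 5.* The function $h(t)=e^{\mathrm ia\cos2\pi t}$ has $|c_\nu|=|J_{|\nu|}(a)|$, where $J_\nu$ is the Bessel function. Landau [Lan00] proved that $|J_\nu(a)|\le0.79\,a^{-1/3}$ for all $\nu\ge0$ and $a>0$. Choose $a\ge4$ so large that $\kappa=a^{-1/3}$ satisfies $32\kappa\sqrt{n+1}\le\sqrt\delta$. Then choose $R$ and $N$ large enough for Theorem 9.

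Since $g$ is real, taking real parts gives $|\int gf|\le\sqrt\delta\,\|g\|_2$. Therefore
$$
\|f-g\|_2^2\ge\|f\|_2^2-2\sqrt\delta\,\|g\|_2+\|g\|_2^2\ge\|f\|_2^2-\delta .
$$
Finally, $\|f\|_2^2=(1+J_0(2a))/2\ge1/4$. ∎

## References

[CJH+25] P. Cook, D. Jammooa, M. Hjorth-Jensen, D. D. Lee, D. Lee. Parametric matrix models. *Nature Communications* 16, 2025.

[ES16] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

[FCP+20] T. Fischbacher, I. M. Comsa, K. Potempa, M. Firsching, L. Versari, J. Alakuijala. Intelligent matrix exponentiation. arXiv:2008.03936, 2020.

[Kay12] N. Kayal. An exponential lower bound for the sum of powers of bounded degree polynomials. ECCC TR12-081, 2012.

[Lan00] L. J. Landau. Bessel functions: monotonicity and bounds. *J. London Math. Soc.* 61, 2000.

[Lip88] L. Lipshitz. The diagonal of a D-finite power series is D-finite. *J. Algebra* 113, 1988.

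[MPCB14] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. *NIPS*, 2014.

[New64] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

[PB26] R. Padmanabhan, S. Brugiapaglia. Approximating matrix functions with deep neural networks and transformers. arXiv:2602.07800, 2026.

[Sht26] A. Shtoff. The spectral neuron. arXiv:2608.08003, 2026.

[Ste93] F. Stenger. *Numerical Methods Based on Sinc and Analytic Functions*. Springer, 1993.

[Tel16] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[Tel17] M. Telgarsky. Neural networks and rational functions. *ICML*, 2017.

[Val79] L. G. Valiant. Completeness classes in algebra. *STOC*, 1979.

[VJOB22] L. Venturi, S. Jelassi, T. Ozuch, J. Bruna. Depth separation beyond radial functions. *JMLR* 23(122), 2022.

[VL78] C. F. Van Loan. Computing integrals involving the matrix exponential. *IEEE Trans. Automatic Control* 23, 1978.

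[WM24] C. C. Wanjura, F. Marquardt. Fully nonlinear neuromorphic computing with linear wave scattering. *Nature Physics* 20, 2024. arXiv:2308.16181.

[Yar17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[Yar23] D. Yarotsky. Structure of universal formulas. *NeurIPS*, 2023.

[ZR27] Z. Zhu, J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251, 2027.
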